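# The Exact Threshold for Approximating pred(25) on Non-Negative Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pred(25) criterion scores a model by the number of observations that it predicts to within 25%. Ceberio, Kosheleva, and Kreinovich proved that finding the best linear model is NP-hard. We determine how high a score can be guaranteed in polynomial time for non-negative data. Suppose that, over $K$ observations, the ratio of the output to the sum of the inputs varies by a factor of at most $R>5/3$, and let $q=\lceil\log_{5/3}R\rceil$. A one-parameter model always scores at least $K/q$. We prove that, for every fixed $\delta>0$, reaching $K/q+K^\delta$ is NP-hard. This holds even if some linear model fits all but $o(K)$ observations exactly, and even if we may answer with a polynomial of any fixed degree. For 0/1 inputs and linear models, we obtain the same threshold with additive term $K/(\log K)^b$, for any fixed $b$. All results extend to pred($\alpha$).

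## 1 Formulation of the Problem

**Need for robust estimates.** Suppose that we want to predict a quantity $y$, such as the effort spent on a software project, from inputs $x_1,\ldots,x_n$. We have $K$ past observations $(x_k,y_k)$, where $x_k=(x_{1k},\ldots,x_{nk})$, and some of them may be grossly wrong. The pred($\alpha$) criterion limits the influence of such observations: it only counts the predictions whose relative error is at most $\alpha$. The case $\alpha=1/4$ is called pred(25).

**Exact optimization is hard.** Ceberio, Kosheleva, and Kreinovich [4] showed that maximizing this count over linear models is NP-hard, even when the required count is 99% of $K$. Their reduction separates instances whose optimal scores may differ by a single observation. It thus leaves room for very good approximation algorithms.

**What is known about approximation.** Our problem is a maximum feasible subsystem problem. Hardness of approximation for such problems was studied in [1, 2] and, for robust fitting, in [6]. Two lines of work are closest to ours.

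The first concerns constraints $l_k\le c\cdot x_k\le u_k$ with 0/1 vectors $x_k$ and unknown $c\ge0$, where the upper bounds may be violated by a constant factor. Elbassioni, Raman, Ray, and Sitters [9] gave an $O(\log(n\,l_{\max}))$-approximation. For polynomially bounded $l_{\max}$, they proved hardness within $(\log n)^\mu$ for some $\mu>0$, under an assumption stronger than P $\ne$ NP. For large $l_{\max}$, Chalermsook, Laekhanukit, and Nanongkai [5] excluded the factors $K^{1-\varepsilon}$ and $(\log l_{\max})^{1-\varepsilon}$ unless NP $\subseteq$ ZPP. These results do not concern almost consistent data.

The second line does concern such data. Guruswami and Raghavendra [14] and Feldman, Gopalan, Khot, and Ponnuswami [11] showed that it is NP-hard to classify a fraction $1/2+\varepsilon$ of examples by a halfspace, even when $1-\varepsilon$ is achievable. Their work also gives a gap of $1-\varepsilon$ versus $\varepsilon$ for linear equations over the rationals. The classification result was extended to data explained by a monomial [12] and to polynomial classifiers of fixed degree [3]. In these NP-hardness statements, $\varepsilon$ is a constant.

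**Problem.** In applications such as effort estimation, the data are non-negative, and the output per unit of input varies within some factor $R$. What is the best score that a polynomial-time algorithm can guarantee for a given $R$? Does it help if outliers are rare, or if non-linear models are allowed?

**What we prove in this paper.** Let $\rho=(1+\alpha)/(1-\alpha)$, let $R>\rho$, and let $q=\lceil\log_\rho R\rceil$. The score $K/q$ is easy to reach (Proposition 1). Our main result is that $K/q+K^\delta$ is NP-hard to reach, even for almost exactly linear data and polynomial models of fixed degree (Proposition 2). Hence, unless P = NP, the best approximation factor for each fixed $R$ is exactly $q$.

That reduction uses integers with polynomially many digits. A second reduction uses only 0/1 inputs; it covers linear models and has a larger additive term (Proposition 3). It also shows that the logarithmic factor of [9] is optimal up to a constant unless P = NP.

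**Ideas taken from earlier work.** Encoding Label Cover by linear equations goes back to [2], and groups of equations that cannot be satisfied even approximately appear in [11, 14]. Amplification by extractors follows Zuckerman [17]. Perturbations of very different sizes are used against polynomials in [7]. Testing several vertices together, copying coordinates, and applying anti-concentration are techniques from [12, 13, 14]. The grouping in Proposition 1 is standard; cf. [9].

## 2 Main Results and Their Proofs

Throughout, $\alpha\in(0,1)$ is a fixed rational number and $\rho=(1+\alpha)/(1-\alpha)$. We write $[m]=\{1,\ldots,m\}$ and $\log=\log_2$. All reductions are deterministic.

**Definition 1.** *As in [4], a number $p$ predicts $y$ if $|y-p|\le\alpha|p|$. For $y>0$, this means that*
$$p\in I(y):=\left[\frac{y}{1+\alpha},\frac{y}{1-\alpha}\right].$$
*The* score *of a model $F$ is the number of $k\in[K]$ for which $F(x_k)$ predicts $y_k$. A* linear model *is a function $F(x)=c\cdot x$.*

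**Definition 2.** *Rational data are* non-negative *if $x_{ik}\ge0$, $s_k:=\sum_i x_{ik}>0$, and $y_k>0$ for all $i,k$. Their* spread *is*
$$\frac{\max_k (y_k/s_k)}{\min_k (y_k/s_k)}.$$
*A* spread bound *is a rational-valued function $R=R(K)>\rho$ computable in time polynomial in $K$; it may be constant. We put $q=\lceil\log_\rho R\rceil$.*

**Proposition 1.** *For non-negative data of spread at most $R$, a linear model with equal positive coefficients and score at least $K/q$ can be found in polynomial time.*

**Proof.** Let $u=\min_k y_k/s_k$. The intervals $[u\rho^{j-1},u\rho^j]$, $j\in[q]$, cover all the ratios $y_k/s_k$, so one of them contains at least $K/q$ ratios. For this $j$, set every coefficient to $u\rho^j/(1+\alpha)=u\rho^{j-1}/(1-\alpha)$. Then $c\cdot x_k\in I(y_k)$ whenever $y_k/s_k$ lies in this interval. ∎

The same argument predicts all observations when the spread is at most $\rho$.

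**Proposition 2.** *Fix $\delta\in(0,1)$, positive integers $b$ and $d$, and a spread bound $R$. For data with positive integer entries and spread at most $R$, it is NP-hard to distinguish between the following cases:*

- Yes: *some linear model satisfies $c\cdot x_k=y_k$ for at least $K-K/(\log K)^b$ observations;*
- No: *every real polynomial of degree at most $d$ has score less than $K/q+K^\delta$.*

**Known results that we use.** A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling of the vertices *satisfies* $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

**(A)** *For every constant $\gamma>0$, it is NP-hard to distinguish value $1$ from value at most $(\log L)^{-\gamma}$, for instances with $|E|\le L$ and $|\Sigma|\le L$* [7, Corollary 1.4].

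We call these Yes- and No-instances. By padding, we may assume that $L$ is a sufficiently large power of two and that $\Sigma$ is the field with $L$ elements. Added labels act as copies of an old label on $U$ and are never images. Rounding $L$ up is absorbed by increasing $\gamma$.

**(B)** *For $n'\ge2r$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^{n'}\times[D]\to\{0,1\}^r$, with $D$ polynomial in $n'$, with the following property. If $X\subseteq\{0,1\}^{n'}$ and $|X|\ge2^{2r}$, then the image of the uniform distribution on $X\times[D]$ is within statistical distance $1/4$ of uniform* [15].

**Two auxiliary constructions.** First, we need well-separated outputs. Put $\kappa=5/(\rho-1)$ and
$$Y_1=\left\lceil\frac{\kappa}{R\rho^{1-q}-1}\right\rceil,\qquad Y_{j+1}=\lceil\rho Y_j\rceil+4\quad(j<q).$$
The denominator is positive because $R>\rho^{q-1}$. These integers are computable in time polynomial in $K$. Since $Y_{j+1}+\kappa\le\rho(Y_j+\kappa)$, we have
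$$Y_q\le\rho^{q-1}(Y_1+\kappa)\le RY_1.\tag{1}$$
The gap between the consecutive intervals $I(Y_j)$ and $I(Y_{j+1})$ has length
$$\frac{Y_{j+1}-\rho Y_j}{1+\alpha}>2.\tag{2}$$

Second, we need random sets of labels. Let $\eta\ge1/L$ be a power of $1/2$, and fix $Z_0\subseteq\Sigma$ of size $\eta L$. An *$\eta$-sample* is the set $Z=\{a:\beta a+\beta'\in Z_0\}$, where $(\beta,\beta')\in\Sigma^2$ is uniform. The events $a\in Z$ have probability $\eta$ and are pairwise independent. By Chebyshev's inequality, every non-empty $A\subseteq\Sigma$ satisfies
$$\Pr[Z\cap A=\emptyset]\le\frac1{\eta|A|}.\tag{3}$$

**Proof of Proposition 2.** We build data on which, for a No-instance, almost every prediction is either far too large in absolute value or close to one fixed number.

Fix an integer $h\ge(2d+5)/\delta$, and put $N=L^5=2^r$ and $K=N^h$. Take the map (B) with $n'=(h-1)r$. Let $\eta$ be the largest power of $1/2$ not exceeding $1/(8D(\log K)^b)$. Then $1/\eta$ is bounded by a power of $\log L$ that depends only on $h$ and $b$. By (A), we may therefore assume that No-instances have value at most $\eta^5$.

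*Step 1: tests.* Introduce a variable $z_0$, and a variable $z_{w,a}$ for each vertex $w$ and label $a$. We identify linear forms in these variables with their coefficient vectors. A *test* is given by an edge $e=(u,v)$ and one of the $L^2$ choices of an $\eta$-sample $Z$. It consists of the forms
$$z_0-\sum_{a'\in\Sigma}z_{v,a'},\qquad z_{v,a'}-\sum_{a\in\pi_e^{-1}(a')}z_{u,a}\quad(a'\in\Sigma),\qquad z_{u,a},\ z_{v,a}\quad(a\in Z).$$
There are at most $L^3$ tests, each with at most $3L+1$ forms. Let $f_1,\ldots,f_m$ be all the forms that occur, so that $m\le N$. Let $f_0$ be the form $z_0$.

For a Yes-instance, let $z^*$ be the 0/1 indicator vector of a satisfying labeling, with $z_0^*=1$. All forms of a test vanish at $z^*$ unless $Z$ contains the label of $u$ or of $v$. This happens for at most a fraction $2\eta$ of the tests.

Say that a test *detects* a real vector $z$ if it contains a form $f$ with $|f\cdot z|\ge|z_0|/N$. We claim that, for a No-instance, every $z$ is detected by all but a fraction $2\eta$ of the tests.

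This is trivial if $z_0=0$, so we rescale to $z_0=1$. Call a label $a$ *large at $w$* if $|z_{w,a}|\ge1/N$. If a test on $e=(u,v)$ does not detect $z$, then some $a$ is large at $u$ with $\pi_e(a)$ large at $v$. Indeed, otherwise every $a'$ would satisfy
$$|z_{v,a'}|<\frac{1+|\pi_e^{-1}(a')|}{N}.$$
This is immediate if $a'$ is not large at $v$. If it is large, then none of its preimages is large at $u$, and the bound follows from the form of the second type. Summing over $a'$ and using the first form would give $1<(2L+1)/N$, which is false.

Consider the edges that carry a non-detecting test and have at most $\eta^{-2}$ large labels at each end. Give each vertex a random large label, or any label if it has none. Each such edge is then satisfied with probability at least $\eta^4$, so these edges form a fraction at most $\eta$ of $E$. On an edge with more than $\eta^{-2}$ large labels at one end, a non-detecting test must have a sample $Z$ that misses all of them. By (3), this has probability at most $\eta$. The claim follows.

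*Step 2: amplification.* Assign tests cyclically to the $N$ strings in $\{0,1\}^r$. A fraction $2\eta$ of the tests then occupies at most a fraction $4\eta\le1/2$ of the strings.

Identify each $k\in[K]$ with a pair $(\omega,\omega')\in\{0,1\}^{(h-1)r}\times\{0,1\}^r$. Let $S_k\subseteq[m]$ index all forms in the $D$ tests
$$\omega'\oplus\mathrm{Ext}(\omega,j),\qquad j\in[D].$$
For uniform $k$, each of these strings is uniform. So, for a Yes-instance,
$$f_i\cdot z^*=0\text{ for all }i\in S_k,\quad\text{except for at most }4\eta DK\le K/(\log K)^b\text{ indices }k.\tag{4}$$

Put $A(z)=\{i\in[m]:|f_i\cdot z|\ge|f_0\cdot z|/N\}$. For a No-instance and every $z$,
$$S_k\cap A(z)=\emptyset\quad\text{for at most }N^3\text{ indices }k.\tag{5}$$
Indeed, fix $\omega'$. If $N^2$ strings $\omega$ led only to non-detecting tests, then Ext would map all of them into a set of density at most $1/2$, contrary to (B). Summing over $\omega'$ gives (5).

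*Step 3: the data.* Let $y_1,\ldots,y_K$ run cyclically through $Y_1,\ldots,Y_q$. Define
$$Y=\left\lceil\frac{Y_q}{1-\alpha}\right\rceil,\quad J=(m+1)^d,\quad W=Y+J,\quad \Lambda=(d+1)Y^d,\quad H=(W\Lambda N^d)^2.$$
Let $G=dm^d+1$, and let $g_i=\sum_{s=0}^d i^sG^s$ for $i\in[m]$.

Below, $\mu$ ranges over the multisets of at most $d$ elements of $[m]$; there are at most $J$ of them. The integers $g(\mu)=\sum_{i\in\mu}g_i$ are pairwise distinct. Indeed, the base-$G$ digits of $g(\mu)$ are the power sums $\sum_{i\in\mu}i^s$, $0\le s\le d$, and these determine $\mu$ by Newton's identities.

Put
$$a_k=y_kf_0+\sum_{i\in S_k}H^{kg_i}f_i,\qquad x_k=(B\mathbf 1+a_k,\ B\mathbf 1-a_k),$$
where $\mathbf 1$ is the all-ones vector and $B=1+\max_k\|a_k\|_\infty$. The entries of $x_k$ are positive integers with polynomially many digits, and the construction takes polynomial time. All the $x_k$ have the same sum of entries, so the spread is at most $R$ by (1).

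For a Yes-instance, take $c=(z^*/2,-z^*/2)$. Then $c\cdot x_k=a_k\cdot z^*$, which equals $y_k$ for all $k$ other than the exceptions in (4).

From now on, we consider a No-instance and a polynomial $F$ of degree at most $d$. Put $P(a)=F(B\mathbf 1+a,B\mathbf 1-a)$, and expand
$$P\Big(yf_0+\sum_{i=1}^m\xi_if_i\Big)=\sum_\mu Q_\mu(y)\prod_{i\in\mu}\xi_i.$$
Each $Q_\mu$ has degree at most $d$. Write $\mu\subseteq S_k$ if all elements of $\mu$ lie in $S_k$. Then
$$F(x_k)=\sum_{\mu\subseteq S_k}t_\mu(k),\qquad\text{where }t_\mu(k):=Q_\mu(y_k)H^{kg(\mu)}.\tag{6}$$

*Step 4: terms rarely have comparable sizes.* We first show that, for a polynomial $Q$ of degree at most $d$, the non-zero values $|Q(y)|$, $y\in[Y]$, are covered by $d+1$ intervals of the form $[s,\Lambda s]$ with $s>0$.

This is clear if $Q=0$ or $Y\le d$. Otherwise, let $s>0$ be the $(d+1)$-st smallest of the $Y$ values $|Q(y)|$. Lagrange interpolation at the $d+1$ integer points with the smallest values gives $|Q(y)|\le(d+1)Y^ds=\Lambda s$ on $[Y]$. So $[s,\Lambda s]$ covers all but at most $d$ values, and each remaining non-zero value gets its own interval.

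Discard every index $k$ for which one of the following holds:

- two non-zero terms with $\mu\ne\mu'$ satisfy $|t_\mu(k)/t_{\mu'}(k)|\in[1/W,W]$;
- some $\mu\ne\emptyset$ satisfies $|t_\mu(k)|\in[1/W,W]$.

To count these indices, fix $\mu\ne\mu'$, and fix covering intervals $[s,\Lambda s]$ and $[s',\Lambda s']$ that contain $|Q_\mu(y_k)|$ and $|Q_{\mu'}(y_k)|$. The first condition forces
$$H^{k(g(\mu)-g(\mu'))}\in\left[\frac{s'}{sW\Lambda},\ \frac{s'W\Lambda}{s}\right].$$
Since $g(\mu)\ne g(\mu')$ and $H>(W\Lambda)^2$, at most one $k$ qualifies. The second condition is handled in the same way, with $1$ in place of $Q_{\mu'}$ and $0$ in place of $g(\mu')$. In total, at most $(d+1)^2J^2$ indices are discarded.

*Step 5: dependence on $y$ is controlled by the other terms.* Let $\partial_i$ denote the derivative along $f_i$, for $0\le i\le m$. For a sequence $\sigma$ of at most $d-1$ indices from $\{0,\ldots,m\}$, let $\partial_\sigma$ be the corresponding iterated derivative, and put
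$$z_\sigma(y)=(\nabla\partial_\sigma P)(yf_0).$$
There are at most $J$ such sequences.

The set $A(z_\sigma(y))$ is determined by the signs of the $m$ polynomials
$$(f_i\cdot z_\sigma(y))^2-(f_0\cdot z_\sigma(y))^2/N^2.$$
Those that are not identically zero have at most $2dm$ real roots in total. So, as $y$ varies, $A(z_\sigma(y))$ runs through at most $4dm+1$ different sets.

Discard every $k$ for which $S_k\cap A(z_\sigma(y_k))=\emptyset$ for some $\sigma$. By (5), this discards at most $J(4dm+1)N^3$ indices. For each remaining $k$ and each $\sigma$, some $i\in S_k$ satisfies
$$|\partial_i\partial_\sigma P(y_kf_0)|\ge|\partial_0\partial_\sigma P(y_kf_0)|/N.$$

For $1\le s\le d$, start with $\partial_0^sP$ and apply this inequality $s$ times, each time replacing one $\partial_0$. We obtain a multiset $\mu\subseteq S_k$ of size $s$ with $|\partial_\mu P(y_kf_0)|\ge N^{-s}|\partial_0^sP(y_kf_0)|$. Now $\partial_\mu P(yf_0)$ equals $Q_\mu(y)$ times the product of the factorials of the multiplicities in $\mu$, and this product is at most $s!$. Hence
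$$\frac{|\partial_0^sP(y_kf_0)|}{s!}\le N^s|Q_\mu(y_k)|\quad\text{for some non-empty }\mu\subseteq S_k.\tag{7}$$

*Step 6: bounding the score.* Let $k$ be an index that was not discarded.

Suppose first that $|t_\mu(k)|>W$ for some non-empty $\mu\subseteq S_k$. By Step 4, the term of (6) that is largest in absolute value exceeds every other term by a factor greater than $W$. Thus $|F(x_k)|>W(1-J/W)=Y$, and $F(x_k)$ does not predict $y_k$.

Otherwise, Step 4 gives $|t_\mu(k)|<1/W$ for every non-empty $\mu\subseteq S_k$. Since $kg(\mu)\ge1$, this implies $|Q_\mu(y_k)|<1/(WH)$. By (7) and Taylor's formula at $y_kf_0$,
$$|P(0)-P(y_kf_0)|\le\frac{dY^dN^d}{WH}<\frac1W.$$
Since $t_\emptyset(k)=P(y_kf_0)$, formula (6) gives $|F(x_k)-P(0)|<J/W<1$.

By (2), at most one interval $I(Y_j)$ meets $(P(0)-1,P(0)+1)$. So all correctly predicted observations that were not discarded have the same output, and there are at most $\lceil K/q\rceil$ of them. We discarded $O(N^{2d+4})$ indices, whereas $K^\delta\ge N^{2d+5}$. For large $L$, the score is therefore less than $K/q+K^\delta$. ∎

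**Corollary 1.** *Fix $\varepsilon\in(0,1)$. For non-negative data of spread at most a fixed rational $R>\rho$, the best score of a linear model can be approximated within the factor $q$ in polynomial time, and approximating it within $q-\varepsilon$ is NP-hard. If the spread is unrestricted, approximating it within $K^{1-\varepsilon}$ is NP-hard.*

**Proof.** For the first statement, combine Propositions 1 and 2. For the second, apply Proposition 2 with $R=\rho^K$ and $\delta=\varepsilon/2$. ∎

*Comment.* For pred(25), we have $\rho=5/3$. With spread at most $5/3$, all observations can be predicted. With spread at most $2$, predicting 50% is easy and predicting 50.01% is NP-hard, even if 99.99% can be fitted exactly. With spread at most $10$, the threshold is 20%.

We next show that the same threshold arises without large inputs or negative coefficients.

**Proposition 3.** *Fix a positive integer $b$ and a spread bound $R$. For non-negative data with $x_k\in\{0,1\}^n$, integer outputs, and spread at most $R$, it is NP-hard to distinguish between the following cases:*

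- Yes: *some linear model with non-negative integer coefficients fits at least $K-K/(\log K)^b$ observations exactly;*
- No: *every model $c_0+c\cdot x$ with real coefficients has score less than $K/q+K/(\log K)^b$.*

*The outputs can be taken from $\{Y_1,\ldots,Y_q\}$. In particular, they are bounded when $R$ is constant.*

**Proof.** We use two more known results.

**(C)** *Suppose that at least $r$ of the real numbers $w_i$ satisfy $|w_i|\ge\lambda>0$, and let the $\xi_i$ be independent uniform bits. Then $\sum_iw_i\xi_i$ lies in any given half-open interval of length $\lambda$ with probability at most $r^{-1/2}$* [10].

**(D)** *For $\eta\ge1/n'$, there is a polynomial-time generator of $n'$ bits, with seed length $O(\log n'+\log^2(1/\eta))$, under which the probability of every halfspace is within $\eta$ of its probability under uniform bits* [16, Theorem 1.3].

Let $\eta$ be the largest power of $1/2$ not exceeding $(\log L)^{-b-1}$. By (A), we may assume that No-instances have value at most $\eta^8$. Put $\ell=\eta^{-3}$ and $T=L^5$. For $j\in[1/\eta]$, put $y(j)=Y_{1+(j\bmod q)}$.

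*Step 1: the data.* For each tuple
$$(i,u,a,t,j)\in[\ell]\times U\times\Sigma\times[T]\times[1/\eta],$$
we introduce a *main* input and its *twin*. Fix distinct $\omega_1,\ldots,\omega_\ell\in\Sigma$. For each $v\in V$, let $\varphi_v$ map $\Sigma$ cyclically onto the edges at $v$, so that each edge has at most $2L/\deg v$ preimages.

An observation is determined by the following independent uniform choices:

- an edge, whose endpoint in $V$ we call $v$, and a pair $(\beta,\beta')\in\Sigma^2$; these give edges $e_i=(u_i,v)=\varphi_v(\beta\omega_i+\beta')$ for $i\in[\ell]$;
- an $\eta$-sample $Z$;
- indices $i^*\in[\ell]$, $t^*\in[T]$, and $j^*\in[1/\eta]$;
- a seed of the generator (D), which gives bits $\xi_{i,a,t,j}$.

The output is $y(j^*)$. The main input $(i,u_i,a,t,j)$ is set as follows:

- if $i=i^*$, it is $1$ when $(t,j)=(t^*,j^*)$, and $0$ otherwise;
- if $i\ne i^*$, it is $\xi_{i,a,t,j}$ when $\pi_{e_i}(a)\in Z$, and $0$ otherwise.

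Its twin gets the complementary bit. For $u\ne u_i$, both the main input $(i,u,a,t,j)$ and its twin are $0$.

We list one observation for each outcome of the choices. The seed has length $O(\log L)$, so $K$ is polynomial in $L$. Moreover, $K$ does not depend on $R$, so we can compute $K$ first and then $R(K)$ and the outputs. Every $x_k$ has exactly $\ell LT/\eta$ ones, so the spread is at most $R$ by (1).

*Step 2: Yes-instances.* Fix a satisfying labeling. Give the main input $(i,u,a,t,j)$ the coefficient $y(j)$ if $a$ is the label of $u$, and set all other coefficients to $0$.

The position $i^*$ contributes exactly $y(j^*)$ to the prediction. The other positions contribute nothing unless $Z$ contains the label of $v$. So the fit is exact for at least a fraction $1-\eta$ of the observations.

*Step 3: No-instances.* Fix a model. Let $w_{i,u,a,t,j}$ be the coefficient of a main input minus the coefficient of its twin. Put
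$$M_{i,u,t}=\max_{a,j}|w_{i,u,a,t,j}|,$$
and let $\lambda_{i,u}$ be the $(\eta T)$-th largest of the numbers $M_{i,u,t}$, $t\in[T]$. By the pigeonhole principle, there is a label $a_i(u)$ such that
$$|w_{i,u,a_i(u),t,j}|\ge\lambda_{i,u}\quad\text{for at least }\eta T/L=\eta L^4\text{ pairs }(t,j).\tag{8}$$

Write $\lambda^*=\lambda_{i^*,u_{i^*}}$. Call a choice of the edges, $Z$, $i^*$, and $t^*$ *good* if:

1. the labels $\bar a_i=\pi_{e_i}(a_i(u_i))$, $i\in[\ell]$, are pairwise distinct;
2. at least $\eta^{-2}$ indices $i\ne i^*$ satisfy $\lambda_{i,u_i}\ge\lambda^*$;
3. one of these indices satisfies $\bar a_i\in Z$;
4. $M_{i^*,u_{i^*},t^*}\le\lambda^*$.

To bound the failure probability of condition 1, fix $i\ne i'$. Suppose for a moment that $e_i$ and $e_{i'}$ are independent uniform edges at $v$. Then $\Pr[\bar a_i=\bar a_{i'}]$ is the expected fraction of edges satisfied by the following random labeling: each $u$ gets $a_i(u)$, and each $v$ gets $\pi_{e'}(a_{i'}(u'))$ for a random edge $e'=(u',v)$. This is at most $\eta^8$.

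In our construction, $\beta\omega_i+\beta'$ and $\beta\omega_{i'}+\beta'$ are independent and uniform. So each pair of edges has at most four times the probability just considered. Condition 1 therefore fails with probability at most $4\binom{\ell}{2}\eta^8\le\eta$.

Condition 2 fails only if $i^*$ is among the first $\eta^{-2}$ indices in non-increasing order of $\lambda_{i,u_i}$, which has probability $\eta$. Given conditions 1 and 2, condition 3 fails with probability at most $\eta$, by (3). Condition 4 fails with probability at most $\eta$, by the definition of $\lambda^*$. So the choice is good with probability at least $1-4\eta$.

Fix a good choice. The prediction is $p=p_0+s$, where
$$s=\sum_a w_{i^*,u_{i^*},a,t^*,j^*},\qquad p_0=C+\sum_{i\ne i^*}\ \sum_{a:\,\pi_{e_i}(a)\in Z}\ \sum_{t,j}w_{i,u_i,a,t,j}\,\xi_{i,a,t,j}.$$
Here $C$ is $c_0$ plus the sum of the coefficients of the twins of all inputs $(i,u_i,a,t,j)$. Condition 4 gives $|s|\le L\lambda^*$.

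Suppose first that the bits $\xi$ are independent and uniform. The number $p_0$ does not depend on $j^*$, and by (2) it lies in at most one interval $I(Y_j)$. Hence
$$\Pr[p_0\in I(y(j^*))]\le\eta\left\lceil\frac1{\eta q}\right\rceil\le\frac1q+\eta.$$

If $\lambda^*=0$, then $p=p_0$. Otherwise, fix $j^*$. If $p\in I(y(j^*))$ but $p_0\notin I(y(j^*))$, then $p_0$ lies in one of the two half-open intervals of length $L\lambda^*$ adjacent to $I(y(j^*))$. By condition 3 and (8), at least $\eta L^4$ bits in $p_0$ have weights of absolute value at least $\lambda^*$. By (C), this event has probability at most $2L/\sqrt{\eta L^4}$, which is at most $\eta$ for large $L$.

With uniform bits, the prediction is thus correct with probability at most $1/q+2\eta$. For fixed $j^*$, the set of $\xi$ with $p\in I(y(j^*))$ is the difference of two nested halfspaces. So passing to the generator (D) adds at most $2\eta$. Adding the choices that are not good, we see that the score is at most $(1/q+8\eta)K$.

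Finally, $\log K=O(\log L)$, so $8\eta<(\log K)^{-b}$ for large $L$. This gives both the Yes and the No bound. ∎

**Corollary 2.** *Consider non-zero 0/1 input vectors and positive integer outputs that are at most $y_{\max}$. The best score of a linear model can be approximated within $O(\log(2ny_{\max}))$ in polynomial time. Approximating it within some positive constant multiple of $\log(ny_{\max})$ is NP-hard, even when $y_{\max}\le n^{O(1)}$. Both statements remain true if the coefficients must be non-negative.*

**Proof.** The spread is at most $ny_{\max}$, so Proposition 1 gives the algorithm. For hardness, apply Proposition 3 with $b=2$ and $R=\rho^{\lceil\log K\rceil}$. Then $Y_1$ is a constant, and $y_{\max}\le K^{O(1)}$ by (1). Both $n$ and $K$ lie between $L$ and $L^{O(1)}$. The ratio of the Yes and No bounds is $(1-o(1))\log K=\Omega(\log(ny_{\max}))$. The models in Proposition 1 and in the Yes case have non-negative coefficients. ∎

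*Comment.* Multiplying a model by a constant shows that the No bounds also hold when $I(y)$ is replaced by any fixed positive multiple of it. The Yes cases are exact fits, so they do not depend on the tolerance. This has two consequences.

- The multiple $[(1-\alpha)y,(1+\alpha)y]$ gives the same results when the error is measured relative to the observation instead of the prediction.
- The multiple $[y,\rho y]$, with $l_k=u_k=y_k$, gives $\Omega(\log(n\,l_{\max}))$ NP-hardness for the problem of [9] with any constant violation factor.

*Comment.* Some outliers are necessary in Propositions 2 and 3, because a linear model that fits all observations exactly can be found by Gaussian elimination. Also, the factor $K^{1-\varepsilon}$ in Corollary 1 concerns integer inputs and coefficients of either sign. It does not imply the corresponding bound of [5], which concerns 0/1 inputs and $c\ge0$.

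## References

1. E. Amaldi and V. Kann, "The complexity and approximability of finding maximum feasible subsystems of linear relations", *Theoretical Computer Science*, 1995, Vol. 147.
2. S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations", *Journal of Computer and System Sciences*, 1997, Vol. 54.
3. A. Bhattacharyya, S. Ghoshal, and R. Saket, "Hardness of learning noisy halfspaces using polynomial thresholds", *Proc. COLT*, 2018; arXiv:1707.01795.
4. M. Ceberio, O. Kosheleva, and V. Kreinovich, *Optimizing pred(25) Is NP-Hard*, Technical Report UTEP-CS-15-06, University of Texas at El Paso, 2015.
5. P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Graph products revisited: tight approximation hardness of induced matching, poset dimension and more", *Proc. SODA*, 2013; arXiv:1212.4129.
6. T.-J. Chin, Z. Cai, and F. Neumann, "Robust fitting in computer vision: easy or hard?", *Proc. ECCV*, 2018.
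7. I. Dinur and D. Steurer, "Analytical approach to parallel repetition", *Proc. STOC*, 2014; arXiv:1305.1979 (the source of result (A)). I. Diakonikolas, R. O'Donnell, R. A. Servedio, and Y. Wu, "Hardness results for agnostically learning low-degree polynomial threshold functions", *Proc. SODA*, 2011; arXiv:1010.3484 (the source of the perturbation idea credited in Section 1).
8. S. D. Conte, H. E. Dunsmore, and V. Y. Shen, *Software Engineering Metrics and Models*, Benjamin/Cummings, 1986 (background on pred(25)).
9. K. Elbassioni, R. Raman, S. Ray, and R. Sitters, "On the approximability of the maximum feasible subsystem problem with 0/1-coefficients", *Proc. SODA*, 2009.
10. P. Erdős, "On a lemma of Littlewood and Offord", *Bulletin of the American Mathematical Society*, 1945, Vol. 51.
11. V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, "On agnostic learning of parities, monomials, and halfspaces", *SIAM Journal on Computing*, 2009, Vol. 39.
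12. V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu, "Agnostic learning of monomials by halfspaces is hard", *SIAM Journal on Computing*, 2012, Vol. 41; arXiv:1012.0729.
13. S. Ghoshal and R. Saket, "Hardness of learning DNFs using halfspaces", *Proc. STOC*, 2021; arXiv:1911.06358.
14. V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise", *SIAM Journal on Computing*, 2009, Vol. 39.
15. V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes", *Journal of the ACM*, 2009, Vol. 56.
16. R. Meka and D. Zuckerman, "Pseudorandom generators for polynomial threshold functions", *SIAM Journal on Computing*, 2013, Vol. 42; arXiv:0910.4122.
17. D. Zuckerman, "On unapproximable versions of NP-complete problems", *SIAM Journal on Computing*, 1996, Vol. 25.
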